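\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Thermal Control of the Landau-Lifshitz-Bloch Equation]
{Time Optimal Control of the Landau-Lifshitz-Bloch Equation by Temperature Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Landau-Lifshitz-Bloch (LLB) equation with equal damping parameters on a smooth bounded domain in dimension one, two or three. No magnetic field is applied. The only control is the reduced temperature $\theta(x,t)$, a scalar of either sign that multiplies the linear term of the effective field. For unconstrained $\theta$, we prove that a state can be steered arbitrarily close in $L^2$ to every target, in arbitrarily short time, if and only if its values do not lie on one line through the origin. We then limit the cooling by requiring $\theta\geq-M$, and start from a uniform state with a tilt of size $\ep$ and of fixed non-constant shape. The minimal time needed to reverse this state, up to a fixed small tolerance, is $(2+o(1))M^{-1}\log(1/\ep)$ as first $\ep\to0$ and then $M\to\infty$. The proofs use travelling temperature gratings that imitate a magnetic field, and a periodic heating cycle that amplifies spin waves at almost the largest possible rate.
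\end{abstract}
\subjclass[2020]{35K59, 35Q60, 49J20, 93B05}
\keywords{Landau-Lifshitz-Bloch equation, Thermal switching, Multiplicative control, Minimal time, Floquet multiplier}
\maketitle

\section{Introduction}

The Landau-Lifshitz-Bloch equation \cite{Ga} describes a ferromagnet that is hot enough for the length of its magnetization to vary. It is a standard model for heat-assisted recording and for the response of a magnet to laser pulses. With such applications in mind, Patnaik and Sakthivel \cite{PS} studied how to bring the magnetization near a target in optimal time. Their control is a magnetic field, and their temperature is fixed. The main effect of a laser, however, is to change the temperature. We therefore ask: \emph{can the temperature alone switch the magnetization, and how fast?}

Let $\Omega\subset\R^n$, $n=1,2,3$, be a smooth bounded connected domain with outward normal $\eta$. Write $B(m)p=p+m\times p$ for $m,p\in\R^3$. With equal damping parameters and normalized constants, the LLB equation is $m_t=B(m)H_{\rm eff}$. At a temperature $\mathsf T$ above the Curie temperature $\mathsf T_C$,
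\[
H_{\rm eff}=\Delta m-\frac1{\chi_\|}\Big(1+\frac35\,\frac{\mathsf T}{\mathsf T-\mathsf T_C}|m|^2\Big)m+u .
\]
Setting both coefficients equal to one gives the system of \cite{PS}, with applied field $u$:
\begin{equation}\label{field}
m_t=B(m)(\Delta m+u)-(1+|m|^2)m,\qquad \partial_\eta m=0 .
\end{equation}
By the Curie-Weiss law, $1/\chi_\|$ is proportional to $\mathsf T-\mathsf T_C$. Thus the linear coefficient changes sign at $\mathsf T_C$, while the cubic coefficient stays positive. We call the linear coefficient $\theta$, take it as the control, and remove the field:
\begin{equation}\label{LLB}
\begin{cases}
m_t=\Delta m+m\times\Delta m-\big(\theta(x,t)+|m|^2\big)m&\text{in }\Omega\times(0,T),\\
\partial_\eta m=0\ \text{ on }\partial\Omega\times(0,T),\qquad m(\cdot,0)=m_0 .
\end{cases}
\end{equation}
The model is idealized in two ways. The temperature is prescribed directly, and all other coefficients are kept constant on both sides of $\mathsf T_C$.

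\medskip
\noindent\textbf{Time Optimal Control Problem.}
Given $m_\Omega\in L^2(\Omega;\R^3)$ and $\delta>0$, we use the target tube and the hitting time of \cite{PS}:
\[
\mathcal T_\delta=\{m:\|m-m_\Omega\|_{L^2(\Omega)}\leq\delta\},\qquad
T^*(\theta)=\inf\{t:m(t)\in\mathcal T_\delta\}.
\]
A laser cannot cool the sample below the ambient temperature, which we denote by $-M$. So we also consider
\[
T_M(m_0)=\inf\{T^*(\theta):\theta\geq-M\},
\]
where the horizon is free and $\inf\emptyset=\infty$.

Weak solutions of the LLB equation were constructed in \cite{Le}, and optimal control problems at fixed temperature were treated in \cite{GM,PS0,PS}. In \cite{PS}, reachability of the tube is an assumption. Minimal switching times under a field were studied for a single LLB spin in \cite{KHCN} and for small ellipsoidal ferromagnets in \cite{CCFP}. Controllability of the Landau-Lifshitz-Gilbert equation by fields was obtained in \cite{JT}. On the physical side, a heat pulse can reverse a ferrimagnet, through the interaction of its two sublattices \cite{Os}. Temperature gradients are known to move domain walls \cite{Mo}, and laser-written temperature patterns have been used to control spin waves \cite{Vo}.

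Mathematically, $\theta$ is a multiplicative control. For scalar parabolic equations, the maximum principle restricts what such a control can reach, and the known results impose conditions on signs or on the number of sign changes \cite{CFK,DPU,Li}. The closest result without such a restriction that we know concerns Schr\"odinger equations controlled by real potentials \cite{BP}. There, transport terms are produced by conjugating the dynamics with multiplication operators, a device that we also use. We are not aware of an earlier reachability or minimal time theorem for \eqref{LLB}.

\medskip
\noindent\textbf{Main Contributions of the Paper.}
The control term in \eqref{LLB} is parallel to $m$, and the equation has no preferred direction. Nevertheless, an unconstrained temperature can imitate any smooth field acting in the interior where the direction of $m$ has non-zero gradient (Theorem \ref{T1}). As a result, it brings every non-collinear state into every tube in arbitrarily short time (Theorem \ref{T2}). Under the constraint $\theta\geq-M$, we find the switching time of a nearly uniform state, with a leading constant that is exact in the limit of large $M$ (Theorem \ref{T3}).

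The first two results use oscillating controls in the spirit of \cite{SL}, together with Thurston's figure-eight corrugation from the theory of immersions (see \cite{Gr} for convex integration). The third uses the adiabatic method \cite{Ka}. Exponential growth under a slow periodic change of geometry was found for Schr\"odinger equations in \cite{Tu}. Our cycle is different, since it follows a single eigenvalue and must attain an optimal rate.

Section \ref{S2} states the results and the tools. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S3}. Section \ref{S4} constructs the heating cycle for the linearized system, and Section \ref{S5} proves Theorem \ref{T3}.

\section{Main Results and Auxiliary Estimates}\label{S2}

\subsection{Main Results}
The state space is $X=W^{1,4}(\Omega;\R^3)$. It embeds in $C(\overline\Omega;\R^3)$ and contains the $H^2$ data of \cite{PS}. A \emph{temperature} is a real function $\theta$ that is smooth on each piece $\overline\Omega\times[t_{j-1},t_j]$ of a finite partition of $[0,T]$. A state is \emph{collinear} if its values lie on one line through the origin. We write $m\times\nabla m\neq0$ if $m\times\partial_jm\neq0$ for some $j$.

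\begin{Thm}[Imitation of a Magnetic Field]\label{T1}
Let $\bar m$ and $u$ be smooth on $\overline\Omega\times[0,T]$ and satisfy \eqref{field}. Suppose that the support of $u$ is a compact subset of
\[
\{(x,t)\in\Omega\times(0,T]:\bar m\times\nabla\bar m\neq0\}.
\]
Then for all large $k$ there is a smooth temperature $\theta_k$ such that the solution $m_k$ of \eqref{LLB} with $m_0=\bar m(0)$ exists on $[0,T]$ and
\[
\|m_k-\bar m\|_{L^\infty(\Omega\times(0,T))}\leq Ck^{-1/2}.
\]
\end{Thm}

\begin{Thm}[Reachability]\label{T2}
Let $m_0\in X$ be non-collinear. For all $m_\Omega\in L^2(\Omega;\R^3)$, $\delta>0$ and $T>0$, there are a temperature and a time $t_1\in(0,T]$ such that the solution of \eqref{LLB} exists on $[0,t_1]$ and $\|m(t_1)-m_\Omega\|_{L^2(\Omega)}<\delta$. If instead $m_0$ takes its values in a line through the origin, then so does the solution, for every temperature.
\end{Thm}

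No smallness is required when $n=3$. By Theorem \ref{T2}, a uniform state cannot be turned, but any non-uniform tilt makes it controllable. The next result gives the time needed to exploit a small tilt. Fix a unit vector $e$ and assume that
\begin{equation}\label{sw}
\mathcal T_\delta\ \text{ contains no function of the form }\rho(x)e\text{ with }\rho\geq0 .
\end{equation}
The main example is reversal, where $m_\Omega=-e$ and $\delta<|\Omega|^{1/2}$.

\begin{Thm}[Minimal Switching Time]\label{T3}
Assume \eqref{sw}, and let $w\in X$ be non-constant with $w\cdot e=0$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for all $M>0$ and $\ep>0$,
\[
T_M(e+\ep w)\geq\frac{2\log(1/\ep)-C}{M}.
\]
\item[(ii)] For every $\alpha>0$ there is $M_0=M_0(\alpha,\Omega,e,m_\Omega,\delta)$ such that, for all $M\geq M_0$,
\[
\limsup_{\ep\to0}\frac{T_M(e+\ep w)}{\log(1/\ep)}\leq\frac{2+\alpha}{M}.
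\]
\end{enumerate}
\end{Thm}

\begin{Rem}
The constant $2$ depends neither on the domain and its dimension, nor on the target or the shape of the tilt. The precession term is essential. Without $m\times\Delta m$, the maximum principle would preserve the inequality $e\cdot m>0$ under every temperature.
\end{Rem}

\subsection{Auxiliary Estimates}
We have $B(m)\Delta m=\dv(B(m)\nabla m)$ and $B(m)p\cdot p=|p|^2$. Hence \eqref{LLB} is a strongly parabolic quasilinear system with the conormal boundary condition. The next two lemmas record standard facts about such systems.

\begin{Lem}[see \cite{Am1,Am2} for (a) and \cite{Fr} for (b)]\label{WP}\leavevmode
\begin{enumerate}
\item[(a)] For every temperature and every $m_0\in X$, problem \eqref{LLB} has a unique maximal solution. It is continuous with values in $X$, smooth on each $\overline\Omega\times(t_{j-1},t_j]$ while it exists, and it continues as long as it stays bounded in $X$. The data whose solutions exist on $[0,T]$ form an open set. On this set the map $m_0\mapsto m(T)$ is $C^1$, its derivative is given by the linearized equation, and every point has a neighbourhood with relatively compact image.
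\item[(b)] If $\theta$ is constant, then $m(\cdot,t)$ is real analytic in $\Omega$ for $t>0$.
\end{enumerate}
\end{Lem}

Let $|\cdot|_s$ denote the norm of the parabolic H\"older space $C^{s,s/2}(\overline\Omega\times[0,t])$.

\begin{Lem}[see \cite{DZ,So}]\label{Sch}
Let $\bar m$ be smooth on $\overline\Omega\times[0,T]$ and let $t\leq T$. Suppose that $z,F,f$ are smooth on $\overline\Omega\times[0,t]$, vanish near the initial time, and satisfy
\[
z_t-\dv(B(\bar m)\nabla z)=\dv F+f,\qquad \partial_\eta z=0\ \text{ and }\ F\cdot\eta=0\ \text{ on }\partial\Omega .
\]
Then $|z|_{3/2}\leq C\big(|F|_{1/2}+\|f\|_{L^{12}(\Omega\times(0,t))}\big)$, with $C$ independent of $t$.
\end{Lem}

The bound in terms of $F$ is the conormal Schauder estimate. The bound in terms of $f$ is the $W^{2,1}_{12}$ estimate followed by the Sobolev embedding. We also need a familiar operator version of Hurwitz's theorem.

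\begin{Lem}\label{Hur}
Let $K_j$ and $K$ be holomorphic families of compact operators on a Hilbert space, defined on a connected open subset of $\C$, with $K_j\to K$ in norm locally uniformly. Suppose that $I-K(\lambda)$ is invertible for some $\lambda$ but not for $\lambda=\lambda_0$. Then there are $\lambda_j\to\lambda_0$ such that $\ker(I-K_j(\lambda_j))\neq0$ for large $j$.
\end{Lem}
\begin{proof}
By the analytic Fredholm theorem, $I-K$ is invertible on every small circle around $\lambda_0$. On such a circle the inverses of $I-K_j$ are uniformly bounded for large $j$. If they existed on the whole disc for infinitely many $j$, the maximum principle would bound them at $\lambda_0$. Then $I-K(\lambda_0)$ would be invertible.
\end{proof}

Finally, let $g$ be a smooth real function with $\partial_\eta g=0$, and put
\begin{equation}\label{gauge}
m=e^gv,\qquad\theta=\bar\theta-g_t+\Delta g+|\nabla g|^2 .
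\end{equation}
A direct computation shows that \eqref{LLB} becomes
\begin{equation}\label{veq}
\mathcal R(v):=v_t-B(e^gv)(\Delta v+2\nabla g\cdot\nabla v)+(\bar\theta+e^{2g}|v|^2)v=0,\qquad\partial_\eta v=0 .
\end{equation}

\section{Reachability of the Target}\label{S3}

\begin{proof}[Proof of Theorem \ref{T1}]
Write $B=B(\bar m)$. This matrix fixes $\bar m$. Where $\bar m\neq0$, it acts on the plane $\bar m^\perp\cong\C$ as multiplication by $b=1+i|\bar m|$. Hence the matrices
\[
\Gamma_c=cB(B+I)(B^2+c^2)^{-1},\qquad c=1,2,
\]
are well defined and smooth. The proof has three steps.

\medskip
\noindent\textbf{Step I:} Choice of the gratings.

On $\bar m^\perp$, the quotient of $\Gamma_1$ by $\Gamma_2$ is $\frac12+\frac3{2(b^2+1)}$, which is not real when $\bar m\neq0$. Therefore $\bar m$, $\Gamma_1\partial_j\bar m$, $\Gamma_2\partial_j\bar m$ form a basis of $\R^3$ wherever $\bar m\times\partial_j\bar m\neq0$. Expanding $Bu$ in these bases with a partition of unity, we rewrite \eqref{field} as
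\begin{equation}\label{ext}
\bar m_t=B\Delta\bar m-(\bar\theta+|\bar m|^2)\bar m+\sum_{j=1}^n\sum_{c=1}^2a_{jc}\Gamma_c\partial_j\bar m .
\end{equation}
Here $\bar\theta$ and $a_{jc}$ are smooth and real, and the $a_{jc}$ have compact support in $\Omega\times(0,T]$. Let $\chi\in C_c^\infty(\Omega\times(0,T])$ equal one on these supports.

To the indices $\alpha=(j,c,\pm)$ assign distinct positive integers $l_\alpha$. With $e_j$ the coordinate vectors of $\R^n$, set
\[
c_\alpha=c,\qquad\xi_\alpha=\mp l_\alpha e_j,\qquad A_\alpha=\frac{\chi\pm a_{jc}}{2\sqrt{l_\alpha}},\qquad p_\alpha=\xi_\alpha\cdot\nabla\bar m .
\]
These choices give
\begin{equation}\label{cancel}
\sum_\alpha A_\alpha^2\Gamma_{c_\alpha}p_\alpha=-\sum_{j,c}a_{jc}\Gamma_c\partial_j\bar m .
\end{equation}
Define $\theta_k$ by \eqref{gauge} with
\[
g=k^{-1/2}\sum_\alpha A_\alpha\cos\vartheta_\alpha,\qquad
\vartheta_\alpha=k\,\xi_\alpha\cdot x-k^2c_\alpha|\xi_\alpha|^2t .
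\]
Note that $\|g\|_\infty\leq Ck^{-1/2}$, $|g|_{1/2}\leq C$ and $\|\nabla g\|_\infty\leq Ck^{1/2}$.

\medskip
\noindent\textbf{Step II:} An approximate solution of \eqref{veq}.

The function
\[
W_\alpha(x,t,\vartheta)=2A_\alpha(B^2+c_\alpha^2)^{-1}B\,(c_\alpha\sin\vartheta-B\cos\vartheta)\,p_\alpha
\]
solves $\partial_\vartheta W_\alpha-2A_\alpha\sin\vartheta\,p_\alpha=-c_\alpha B^{-1}W_\alpha$. Let $V_\alpha$ be the primitive in $\vartheta$ of $|\xi_\alpha|^{-2}W_\alpha$ with mean zero, and put
\[
v^a=\bar m+k^{-3/2}\sum_\alpha V_\alpha(x,t,\vartheta_\alpha).
\]
Then $|v^a|_{3/2}\leq C$, and $v^a=\bar m$ near $\partial\Omega$ and near $t=0$. With $W_\alpha$ evaluated at $\vartheta_\alpha$, we have the uniform expansions
\begin{align*}
v^a_t&=\bar m_t-k^{1/2}\sum_\alpha c_\alpha W_\alpha+O(k^{-3/2}),\qquad
B(e^gv^a)=B+g(B-I)+O(k^{-1}),\\
\Delta v^a+2\nabla g\cdot\nabla v^a&=-k^{1/2}B^{-1}\sum_\alpha c_\alpha W_\alpha+\Delta\bar m
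-2\sum_{\alpha,\beta}\frac{\xi_\alpha\cdot\xi_\beta}{|\xi_\beta|^2}A_\alpha\sin\vartheta_\alpha W_\beta+O(k^{-1/2}).
\end{align*}
The terms of order $k^{1/2}$ cancel in $\mathcal R(v^a)$. By \eqref{ext},
\[
\mathcal R(v^a)=\sum_{j,c}a_{jc}\Gamma_c\partial_j\bar m
+\sum_{\alpha,\beta}A_\alpha\Big(2\frac{\xi_\alpha\cdot\xi_\beta}{|\xi_\beta|^2}\sin\vartheta_\alpha\,B+c_\beta\cos\vartheta_\alpha\,(I-B^{-1})\Big)W_\beta+O(k^{-1/2}).
\]
The term with $\alpha=\beta$ has mean value $A_\alpha^2\Gamma_{c_\alpha}p_\alpha$ in $\vartheta_\alpha$. By \eqref{cancel}, these means cancel the first sum. Every remaining term of order one is a fixed smooth function, supported in $\operatorname{supp}\chi$, times a sine or cosine of $\vartheta_\alpha\pm\vartheta_\beta$ with $\xi_\alpha\pm\xi_\beta\neq0$. Taking a spatial primitive of the oscillating factor gains a factor $k^{-1}$. Hence
\begin{equation}\label{res}
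\mathcal R(v^a)=\dv F_0+f_0,\qquad|F_0|_{1/2}+\|f_0\|_\infty\leq Ck^{-1/2},
\end{equation}
with $F_0$ and $f_0$ supported in $\operatorname{supp}\chi$.

\medskip
\noindent\textbf{Step III:} Stability, uniformly in $k$.

Let $v$ solve \eqref{veq} with $v(0)=\bar m(0)$. Then $z=v-v^a$ vanishes near $t=0$. In divergence form,
\[
B(e^gv)(\Delta v+2\nabla g\cdot\nabla v)=\dv\big(B(e^gv)\nabla v\big)+\nabla g\cdot\big(I+B(e^gv)\big)\nabla v .
\]
Put $Y=(e^gv-\bar m)\times\nabla z+e^gz\times\nabla v^a$ and $Z=(I+B)\nabla z+Y$. Let $N(t)=|z|_{3/2}$ and $N_*(t)=|z|_{1/2}+\|\nabla z\|_\infty$, with norms taken up to time $t$. As long as $N(t)\leq k^{-1/4}$, we have
\[
z_t-\dv(B\nabla z)=\dv Y+\nabla g\cdot Z-\mathcal R(v^a)+O(|z|).
\]
Since $\|e^gv-\bar m\|_\infty\leq Ck^{-1/4}$ and $|e^gv-\bar m|_{1/2}\leq C$, we also have
\[
|Y|_{1/2}\leq C(k^{-1/4}N+N_*),\qquad|Z|_{1/2}\leq CN,\qquad\|Z\|_\infty\leq CN_* .
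\]
To handle the large factor $\nabla g$, let $Z_k$ be the spatial mollification of $Z$ at scale $1/k$. It is defined near $\operatorname{supp}g$ for large $k$, and
\[
\nabla g\cdot Z=\dv(gZ_k)+\nabla g\cdot(Z-Z_k)-g\dv Z_k .
\]
Here $|gZ_k|_{1/2}\leq C(k^{-1/2}N+N_*)$. At time $s$ we have $|Z-Z_k|\leq Ck^{-1/2}N(s)$ and $|\nabla Z_k|\leq Ck^{1/2}N(s)$, so the last two terms are bounded by $CN(s)$. Lemma \ref{Sch} and \eqref{res} now give
\[
N(t)\leq C\Big(k^{-1/2}+k^{-1/4}N(t)+N_*(t)+\Big(\int_0^tN(s)^{12}ds\Big)^{1/12}\Big).
\]
Extend $z$ by zero to negative times. Interpolation gives $N_*\leq\sigma N+C_\sigma\|z\|_{L^{12}}$ for every $\sigma>0$, uniformly in $t$. After absorbing the small terms and applying Gronwall's inequality to $N^{12}$, we obtain $N(t)\leq Ck^{-1/2}$.

For large $k$ this improves the assumed bound. By the continuity of $N$ and Lemma \ref{WP}(a), the solution exists on $[0,T]$ and $N(T)\leq Ck^{-1/2}$. The theorem follows with $m_k=e^gv$.
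\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The last assertion follows from uniqueness, because \eqref{LLB} is invariant under rotations about the given line. Now let $m_0$ be non-collinear. We construct a trajectory of \eqref{field} to which Theorem \ref{T1} applies.

\medskip
\noindent\textbf{Step I:} Free evolution.

Let $m^0$ be the solution with $\theta=1$, and choose $t_0\in(0,T)$ so small that $m^0(t_0)$ is non-collinear. If $m^0\times\nabla m^0$ vanished identically at time $t_0$, then $m^0(t_0)$ would have constant direction on some ball, and would be collinear by analyticity. So $m^0\times\nabla m^0\neq0$ on an open set of full measure.

We can therefore find finitely many open cubes with disjoint closures in $\Omega$, with union $Q$, and a time $t_1\in(t_0,T]$, with the following properties. First, $\|m^0(t_1)-m_\Omega\|_{L^2(\Omega\setminus Q)}<\delta/2$. Second, each cube has an index $j$ such that $m^0\times\partial_jm^0\neq0$ on its closure for all $t\in[t_0,t_1]$.

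\medskip
\noindent\textbf{Step II:} Rotation and stretching.

Approximate $m_\Omega$ in $L^2(Q)$ by a function that takes non-zero constant values on finitely many subcubes. Refine these until $m^0(t_1)$ is almost constant on each. On each subcube choose $\Xi\in\R I\oplus\mathfrak{so}(3)$ such that $\exp\Xi$ maps the value of $m^0(t_1)$ at the centre to the prescribed constant. These matrices can be bounded independently of the refinement. Put $\Psi=\exp(\chi\Xi)$, where $\chi(x,t)\in[0,1]$ is a cutoff that equals one on most of the subcube at time $t_1$.

This gives a smooth map $\Psi$ with values in $\R_+SO(3)$, equal to $I$ outside a compact subset of $Q\times(t_0,t_1]$, such that
\[
\|\Psi(t_1)m^0(t_1)-m_\Omega\|_{L^2(\Omega)}<\delta .
\]

\medskip
\noindent\textbf{Step III:} Corrugation.

Take $\beta\in C_c^\infty(Q\times(t_0,t_1];[0,1])$ equal to one on the support of $\Psi-I$. On each cube of Step I put $p=\partial_jm^0$, $y=Nx_j$ and
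\[
m^1=m^0+\frac{L\beta}{N}\Big(\frac12\sin2y\;p-\cos y\;m^0\times p\Big),\qquad N\geq L\geq1 .
\]
Elsewhere put $m^1=m^0$. On the cube,
\[
m^1\times\partial_jm^1=(1+L\beta\cos2y)\,m^0\times p+L\beta\sin y\;m^0\times(m^0\times p)+O_L(N^{-1}).
\]
The two vectors on the right are orthogonal and bounded away from zero. Separating the cases $|\sin y|\leq\frac12$ and $|\sin y|>\frac12$, we find
\[
|1+s\cos2y|+s|\sin y|\geq(1+s)/4\qquad(s\geq0).
\]
Hence $|m^1\times\partial_jm^1|\geq c(1+L\beta)$ for $N\geq N(L)$, with $c>0$ independent of $L$.

Let $\bar m=\Psi m^1$. The vector $\bar m\times\partial_j\bar m$ vanishes only where
\[
m^1\times\partial_jm^1+m^1\times\big(\Psi^{-1}(\partial_j\Psi)m^1\big)=0 .
\]
The second term is bounded independently of $L$ and $N$, and it is zero unless $\beta=1$. Choosing first $L$ and then $N$ large, we get $\bar m\times\nabla\bar m\neq0$ on $Q\times[t_0,t_1]$ and $\|\bar m(t_1)-m_\Omega\|_{L^2}<\delta$.

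Since $B(\bar m)$ is invertible, $\bar m$ solves \eqref{field} for some smooth $u$. This field is supported in $\operatorname{supp}\beta$, because $\bar m=m^0$ elsewhere. Theorem \ref{T1}, applied on $[t_0,t_1]$, completes the proof.
\end{proof}

\section{Linearized System and Amplification of Spin Waves}\label{S4}

\subsection{Linearized System}
A \emph{path} is a smooth positive function $r(x,t)$ with $\partial_\eta r=0$. The collinear function $r(x,t)e$ solves \eqref{LLB} with the temperature
\begin{equation}\label{thr}
\theta_r=\frac{\Delta r-r_t}{r}-r^2 .
\end{equation}
Write nearby solutions as $m=r(e+y)$, where $y=ze+\nu$ and $\nu\perp e$. Identify $e^\perp$ with $\C$, so that $e\times\nu=i\nu$. By \eqref{veq}, the linearization at $y=0$ is
\begin{equation}\label{lin}
z_t=r^{-2}\dv(r^2\nabla z)-2r^2z,\qquad
\nu_t=(1+ir)\,r^{-2}\dv(r^2\nabla\nu),
\end{equation}
with Neumann conditions. Let $U_r$ be the solution operator of the second equation on $L^2(\Omega;\C)$, over the time interval of the path. It is compact and fixes the constants. Our first lemma shows that any non-constant tilt can excite any prescribed mode.

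\begin{Lem}\label{seed}
Let $\bar r$ be a path on $[0,\tau]$ with $\min\theta_{\bar r}>-M$. Let $w\in L^2(\Omega;\C)$ be non-constant, and let $\ell$ be a non-zero continuous complex-linear functional on $L^2(\Omega;\C)$. Then some path $r$ with the same initial and final values as $\bar r$ satisfies $\theta_r>-M$ and $\ell(U_rw)\neq0$.
\end{Lem}
\begin{proof}
Suppose not, and let $r$ be any path with these end values. For the paths $r_s=\bar r^{1-s}r^s$, $s\in\R$, the weak formulation of \eqref{lin} is an invertible linear problem depending analytically on $s$. So $s\mapsto\ell(U_{r_s}w)$ is real analytic. It vanishes near $s=0$, and hence at $s=1$.

By the energy estimate, $U_rw$ converges weakly when $\log r$ and $\nabla\log r$ converge boundedly almost everywhere. Thus $\ell(U_rw)=0$ also holds when $r=ce^{\gamma(x)}$ on $[\tau/2,\tau/2+h]$ and $r=1$ at all other times. Here $c>0$ and the real function $\gamma\in C_c^\infty(\Omega)$ are arbitrary.

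Write $\ell(f)=\int\psi_0f$, and put $\nu=e^{(1+i)\tau\Delta/2}w$ and $\psi=e^{(1+i)\tau\Delta/2}\psi_0$, with the Neumann Laplacian. Differentiation at $h=0$ gives
\[
\int_\Omega\psi\,(1+ice^\gamma)(\Delta\nu+2\nabla\gamma\cdot\nabla\nu)=(1+i)\int_\Omega\psi\Delta\nu .
\]
Taking $\gamma=0$ shows that the right-hand side is zero. Comparing powers of $c$, we then obtain
\[
\int_\Omega\psi\,\nabla\gamma\cdot\nabla\nu=0,\qquad
\int_\Omega\psi\,(e^\gamma\Delta\nu+2\nabla e^\gamma\cdot\nabla\nu)=0 .
\]
Using the first identity with $e^\gamma-1$ in place of $\gamma$, we get $\int e^\gamma\psi\Delta\nu=0$ for all $\gamma$. Hence $\psi\Delta\nu\equiv0$. But $\psi$ and $\Delta\nu$ are real analytic in $\Omega$, and their eigenfunction expansions show that neither is identically zero. This is a contradiction.
\end{proof}

\subsection{A Periodic Heating Cycle}
The constant $2$ in Theorem \ref{T3} comes from the following result.

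\begin{Pro}\label{amp}
There is $C_0=C_0(n)$ with the following property. For every large $S$ there are $r_*\geq1$ and $\Lambda_0>0$ such that, for each $\Lambda\geq\Lambda_0$, some path $r=r_\Lambda$ of period $1/\Lambda$ satisfies
\begin{equation}\label{rb}
r\leq r_*,\qquad r_t\leq S\Lambda r,\qquad-\Delta r\leq\Lambda r,
\end{equation}
and $U_r$, taken over one period, has an eigenvalue of modulus at least $e^{S/2-C_0}$.
\end{Pro}

Let $\B_j\subset\R^n$ be the ball of radius $j$ about the origin. For a smooth positive function $\varrho(x,t)$, consider
\[
H=-\varrho^{-1}\dv(\varrho^2\nabla\,\cdot\,)\quad\text{on }L^2(\B_1,\varrho\,dx),
\]
with Dirichlet conditions. At each time this operator is self-adjoint, with a simple lowest eigenvalue $\omega>0$. Let $\phi$ be its positive normalized eigenfunction. Both $\omega$ and $\phi$ depend smoothly on $t$.

We need a periodic $\varrho$ that grows at almost its maximal rate wherever $\phi$ is concentrated. The idea is to give $\varrho$ two peaks, and to heat each peak only while $\phi$ sits on the other.

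\begin{Lem}\label{loop}
For every $S\geq1$ there is a smooth positive function $\varrho$ on $\R^n\times\R$, of period one in $t$, such that
\[
\varrho_t\leq S\varrho\qquad\text{and}\qquad\int_0^1\!\!\int_{\B_1}\varrho_t\,\phi^2\geq S-C(n).
\]
\end{Lem}
\begin{proof}
For $i=1,2$ let $p_i=(-1)^ie_1/2$ and $U_i=\B_1\cap\{(-1)^ix_1>1/8\}$. Take a smooth partition of unity $\zeta_1+\zeta_2=1$ on $\R^n$ with $\zeta_i=1$ on $U_i$. Take smooth cutoffs $0\leq\chi_i\leq1$, supported in $\{|x-p_i|<1/8\}$ and equal to one near $p_i$. Set
\[
\varrho=e^{S(t+h)},\qquad h=\sum_{i=1}^2\big(a_i(t)\chi_i+b_i(t)(\zeta_i-\chi_i)\big),\qquad0\leq t\leq1 .
\]
Initially $a_i=5$ and $b_i=0$. On four disjoint compact subintervals of $(0,1)$, lower the parameters smoothly and monotonically by one, in the order $a_2,b_2,a_1,b_1$. Then $h_t\leq0$ and $h(\cdot,1)=h(\cdot,0)-1$. So $\varrho$ has a smooth periodic extension, and $\varrho_t\leq S\varrho$.

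In terms of the probability measure $d\pi=\varrho\phi^2dx$, it remains to show that
\begin{equation}\label{loss}
S\int_0^1\!\!\int|h_t|\,d\pi\,dt\leq C .
\end{equation}
This measure is unchanged when $\varrho$ is multiplied by a constant, so we compute it with $\varrho=e^{Sh}$.

Put $s_i=a_i-2b_i$ and $s=\max(s_1,s_2)\geq4$. Test the Rayleigh quotient with a fixed function that equals one for $|x-p_i|\leq1/8$ and vanishes for $|x-p_i|\geq1/4$. Since $h=b_i$ on the support of its gradient and $h=a_i$ near $p_i$, we get
\[
\int_{\B_1}\varrho^2|\nabla\phi|^2=\omega\leq Ce^{-Ss}.
\]
On $U_i$ we have $b_i\leq h\leq a_i-4(1-\chi_i)$. As $\phi$ vanishes on $\partial U_i\cap\partial\B_1$, the Poincar\'e inequality gives $\int_{U_i}\phi^2\leq Ce^{-S(2b_i+s)}$. Therefore
\[
\pi(U_i)\leq Ce^{-S(s-s_i)},\qquad
\int_{U_i}(1-\chi_i)\,d\pi\leq C\sup_{y\geq0}ye^{-4Sy}\leq\frac CS .
\]
Moreover, $h\geq-1$ everywhere and $h\leq0$ outside $U_1\cup U_2$. So the complement of $U_1\cup U_2$ has $\pi$-measure at most $\int_{\B_1}\phi^2\leq Ce^{2S}\omega\leq Ce^{-2S}$. It follows that $\int(\zeta_i-\chi_i)\,d\pi\leq C/S$ at all times. This bounds the contribution of $b_1$ and $b_2$ to \eqref{loss}.

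While $a_2$ is lowered, $s_1-s_2=5-a_2$. While $a_1$ is lowered, $s_2-s_1=6-a_1$. Each of these two stages therefore contributes at most $CS\int_4^5e^{-S(5-a)}da\leq C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{amp}]
Fix a large $S$ and take $\varrho$ from Lemma \ref{loop}. Constants may now depend on $S$, except those written $C(n)$. We proceed in four steps.

\medskip
\noindent\textbf{Step I:} The rescaled equation.

Let $0\leq\Theta\leq1$ be smooth, supported in $\B_3$ and equal to one on $\B_2$. Let $q$ be smooth and radial, zero on $\overline{\B}_1$, positive elsewhere, and equal to one outside $\B_2$. We take $q=e^{-1/(|x|-1)}$ just outside $\B_1$, so that $-\Delta q\leq Cq$. For $A\geq1$ put
\[
\varrho^A=\Theta\varrho+Aq .
\]
Then $\varrho^A\geq c>0$ and $-\Delta\varrho^A\leq C\varrho^A$, uniformly in $A$. Fix $\kappa>0$ so small that, for all $A\geq1$ and all $t$,
\begin{equation}\label{kap}
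-\kappa\Delta\varrho^A\leq\varrho^A,\qquad\kappa\,\omega\int_{\B_1}\phi^2\leq1 .
\end{equation}
For $R\geq1$ let $\mathcal L=(\kappa+iR\varrho)\varrho^{-2}\dv(\varrho^2\nabla\,\cdot\,)$ on $\B_1$, with Dirichlet conditions. Integration by parts shows that solutions of $\nu_t=\mathcal L\nu$ satisfy
\begin{equation}\label{num}
\frac d{dt}\int\varrho|\nu|^2+2\kappa\int\varrho|\nabla\nu|^2=\int(\varrho_t-\kappa\Delta\varrho)|\nu|^2 .
\end{equation}
Define $\mathcal L^A$ in the same way from $\varrho^A$, on a smooth bounded domain $D\supset\B_4$ with Neumann conditions. Since $\varrho^A$ is constant near $\partial D$, the identity \eqref{num} holds for it too.

\medskip
\noindent\textbf{Step II:} The Dirichlet problem for large $R$.

Let $P_R$ be the time-one map of $\nu_t=\mathcal L\nu=-(iR+\kappa/\varrho)H\nu$. Besides \eqref{num}, we have
\[
\frac d{dt}\int\varrho^2|\nabla\nu|^2=2\int\varrho\varrho_t|\nabla\nu|^2-2\kappa\int|H\nu|^2 .
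\]
Neither identity contains $R$. Together they show that $P_R:L^2\to H^1_0$ is bounded uniformly in $R$.

For $f$ smooth in $t$ with values in $H^2\cap H^1_0$, self-adjointness of $H$ gives
\[
\frac d{dt}\int\varrho f\nu=\int\varrho\,(-iRHf+\mathcal Df)\,\nu,\qquad
\mathcal Df:=\varrho^{-1}(\varrho f)_t-\kappa H(f/\varrho).
\]
Since $\omega$ is simple, we can write $\mathcal D\phi=\beta\phi+(H-\omega)\psi$, where $\psi$ is such a function and does not depend on $R$. Using $\int\varrho\phi^2=1$, we find
\[
\beta(t)=\int\varrho\phi\,\mathcal D\phi=\frac12\int\varrho_t\phi^2-\kappa\omega\int\phi^2 .
\]
By Lemma \ref{loop} and \eqref{kap}, $\bar\beta:=\int_0^1\beta\geq S/2-C(n)$. The quantity $a(t)=\int\varrho\,(\phi+\psi/(iR))\,\nu$ satisfies
\[
a'=(\beta-iR\omega)\,a+\frac1{iR}\int\varrho\,(\mathcal D\psi-\beta\psi)\,\nu .
\]
By \eqref{num}, the last term is $O(R^{-1})\|\nu(0)\|_{L^2}$. Let $R\to\infty$ through values for which $R\int_0^1\omega\in2\pi\mathbb Z$. Then the functional $\ell_0(f)=\int\varrho(0)\phi(0)f$ satisfies $\ell_0P_R\to e^{\bar\beta}\ell_0$.

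Regard $P_R$ as an operator on $H^{1/2}(\B_1)$. It factors through the two compact embeddings $H^{1/2}\subset L^2$ and $H^1_0\subset H^{1/2}$, with a uniformly bounded middle factor. So a subsequence converges in norm to a compact operator $P$, and $\ell_0P=e^{\bar\beta}\ell_0$. By Lemma \ref{Hur}, applied to $e^{-\lambda}P_R$, we can fix $R$ so that $P_R$ has an eigenvalue $e^{\lambda_0}$ with
\[
\re\lambda_0\geq S/2-C(n)>2 .
\]

\medskip
\noindent\textbf{Step III:} Passage to the Neumann problem, uniformly in $D$.

Let $\mathbb T=\R/\mathbb Z$, $\mathcal H=L^2(\B_3\times\mathbb T)$ and $V=S\Theta\varrho/\varrho^A$. For $\re\lambda>1/2$ and $f\in\mathcal H$, consider the time-periodic problem
\begin{equation}\label{per}
\nu_t+\lambda\nu-\mathcal L^A\nu=V(f-\nu)\quad\text{in }D\times\mathbb T .
\end{equation}
Since $\varrho^A_t-\kappa\Delta\varrho^A\leq(V+1)\varrho^A$, the computation behind \eqref{num} gives
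\begin{equation}\label{perest}
\frac d{dt}\int\varrho^A|\nu|^2+(2\re\lambda-1)\int\varrho^A|\nu|^2+2\kappa\int\varrho^A|\nabla\nu|^2\leq S\int\Theta\varrho|f|^2 .
\end{equation}
For $f=0$ the period map is thus a strict contraction, so \eqref{per} has a unique solution for every $f$. Define $K^{A,D}(\lambda)f=\nu|_{\B_3}$. This operator on $\mathcal H$ is holomorphic in $\lambda$, and it is compact by the Aubin-Lions lemma. A non-zero fixed point of it gives a solution $e^{\lambda t}\nu$ of the equation $\partial_t=\mathcal L^A$ with Floquet multiplier $e^\lambda$.

Define $K(\lambda)$ likewise from the Dirichlet problem on $\B_1$, where $V=S$, extending the solution by zero. By Step II, $K(\lambda_0)$ has a non-zero fixed point. By the analogue of \eqref{perest}, $\|K(\lambda)\|<1$ for large real $\lambda$.

Now let $A_j\to\infty$, let the domains $D_j\supset\B_4$ be arbitrary, and suppose that $\lambda_j\to\lambda$ with $\re\lambda>1/2$ and $f_j\rightharpoonup f$. By \eqref{perest}, the solutions $\nu_j$ are bounded in $L^2(\mathbb T;H^1(\B_3))$, and $\iint q|\nu_j|^2\to0$. Every weak limit therefore belongs to $L^2(\mathbb T;H^1_0(\B_1))$. Inside $\B_1$ the coefficients do not depend on $A$, so the limit is $K(\lambda)f$.

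The convergence is strong in $\mathcal H$. Indeed, it is strong in $\B_1$ by the Aubin-Lions lemma, and strong wherever $q$ is bounded below. A thin shell around $\partial\B_1$ contributes uniformly little, by the $H^1$ bound. Since $K$ is compact and continuous in $\lambda$, it follows that $K^{A_j,D_j}\to K$ in norm, locally uniformly in $\lambda$.

The domains $D_j$ were arbitrary. Hence Lemma \ref{Hur} gives one value of $A$ such that, for every $D\supset\B_4$, the equation $\nu_t=\mathcal L^A\nu$ has a Floquet multiplier $e^\lambda$ with $|\lambda-\lambda_0|\leq1$.

\medskip
\noindent\textbf{Step IV:} Scaling.

Fix $x_0\in\Omega$. For all large $\Lambda$, the domain $D=\sqrt{\kappa\Lambda}\,(\Omega-x_0)$ contains $\B_4$. Put
\[
r_\Lambda(x,t)=\frac R\kappa\,\varrho^A\big(\sqrt{\kappa\Lambda}\,(x-x_0),\Lambda t\big).
\]
This change of variables turns the second equation of \eqref{lin} into $\nu_t=\mathcal L^A\nu$ on $D$. The function $r_\Lambda$ is bounded independently of $\Lambda$. The other two bounds in \eqref{rb} follow from $\varrho^A_t\leq S\varrho^A$ and \eqref{kap}.
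\end{proof}

\section{Minimal Switching Time}\label{S5}

\begin{proof}[Proof of Theorem \ref{T3}(i)]
Consider the non-negative functional
\[
\mathcal N(m)=\int_\Omega\big(|m|-e\cdot m\big)\,dx .
\]
Test \eqref{LLB} with $m(|m|^2+\sigma^2)^{-1/2}-e$. The precession term contributes nothing, because it is orthogonal to $m$ and has integral zero. The Laplacian gives a non-positive contribution, by convexity. Letting $\sigma\to0$, we obtain for $\theta\geq-M$, in the sense of distributions,
\[
\frac d{dt}\mathcal N(m)\leq-\int_\Omega(\theta+|m|^2)\big(|m|-e\cdot m\big)\leq M\mathcal N(m).
\]
The functional $\mathcal N$ is convex and continuous on $L^2$, so it attains its minimum $c$ on the ball $\mathcal T_\delta$. By \eqref{sw}, $c>0$. Since $\mathcal N(e+\ep w)\leq\frac12\ep^2\|w\|_{L^2}^2$, every hitting time satisfies $c\leq\frac12\ep^2\|w\|_{L^2}^2\exp(MT^*)$. This proves (i).
\end{proof}

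For the upper bound, fix a large $S$ with $\gamma:=S/2-C_0-1>0$, and take $r_*$, $\Lambda_0$ and $r_\Lambda$ from Proposition \ref{amp}. Call $\Lambda$ \emph{admissible} if $\Lambda\geq\Lambda_0$ and $(S+1)\Lambda+r_*^2\leq M$. By \eqref{thr} and \eqref{rb}, this implies $\theta_{r_\Lambda}\geq-M$.

Let $\Phi$ be the period map of \eqref{LLB} with the temperature $\theta_{r_\Lambda}$, written in the variable $y=m/r_\Lambda-e$. It is $C^1$ near its fixed point $0\in X$, and $\Phi'(0)$ is the compact operator given by \eqref{lin}. Choose $\mu\in(e^\gamma,e^{\gamma+1})$ that is not the modulus of an eigenvalue. Let $X=E\oplus F$ be the spectral splitting into the parts outside and inside the circle of radius $\mu$.

The space $E$ is finite dimensional, and it is non-zero by Proposition \ref{amp}. By the maximum principle, the first equation of \eqref{lin} has no multiplier of modulus greater than one. So the elements of $E$ take values in $e^\perp$. Constants with values in $e^\perp$ have multiplier one, so every non-zero element of $E$ is non-constant.

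Choose equivalent norms in which $\Phi'(0)$ expands $E$ by a factor greater than $\mu$ and has norm less than $\mu$ on $F$. For $0<\sigma\leq1$ let $\mathcal C_\sigma=\{y:\|y_F\|\leq\sigma\|y_E\|\}$. Since $\Phi(y)=\Phi'(0)y+o(\|y\|)$, there are $C_1$ and $\ep_\sigma>0$ such that
\begin{equation}\label{cone}
y\in\mathcal C_\sigma,\ \ \|y_E\|\leq\ep_\sigma\quad\Longrightarrow\quad
\Phi(y)\in\mathcal C_\sigma,\ \ \mu\|y_E\|\leq\|\Phi(y)_E\|\leq C_1\|y_E\| .
\end{equation}
For $0<\ep'\leq\ep_\sigma$, define the set of exit states
\[
\mathcal S_\Lambda(\sigma,\ep')=\big\{r_\Lambda(\cdot,0)\,(e+\Phi(y)):\ y\in\mathcal C_\sigma,\ \|y_E\|<\ep'\leq\|\Phi(y)_E\|\big\}.
\]
All of these objects depend on $\Lambda$.

\begin{Lem}\label{grow}
Let $\Lambda$ be admissible, and fix $\sigma$ and $\ep'$ as above. Let $r_0$ be either $1$ or $r_{\Lambda'}(\cdot,0)$ with $\Lambda'$ admissible. Let $\mathcal W\subset X$ be a compact set of non-constant functions with values in $e^\perp$. Then there are a neighbourhood $\mathcal O$ of $\mathcal W$ in $X$ and constants $C,\ep_1>0$ with the following property. For $w\in\mathcal O$ and $0<\ep\leq\ep_1$, some temperature $\theta\geq-M$ steers $r_0(e+\ep w)$ into $\mathcal S_\Lambda(\sigma,\ep')$ in time at most
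\[
\frac{\log(1/\ep)}{\gamma\Lambda}+C .
\]
\end{Lem}
\begin{proof}
Join $r_0$ to $r_\Lambda(\cdot,0)$ by a path $\bar r$ that is affine in $t\in[0,\tau]$. Put $\Lambda'=\Lambda$ if $r_0=1$. By \eqref{rb},
\[
\theta_{\bar r}\geq-\max(\Lambda,\Lambda')-r_*^2-O(1/\tau)>-M
\]
for large $\tau$. Let $\ell$ be a left eigenfunctional of $U_{r_\Lambda}$ on $L^2(\Omega;\C)$ for the eigenvalue given by Proposition \ref{amp}. That eigenvalue has modulus greater than $\mu$, so $\ell$ vanishes on the elements of $F$ with values in $e^\perp$.

Fix $w_0\in\mathcal W$. By Lemma \ref{seed}, we can replace $\bar r$ by a path $r$ such that $\theta_r>-M$ and $U_rw_0$ has a non-zero component in $E$. After finitely many further periods of $r_\Lambda$, the linearized solution lies in the interior of $\mathcal C_\sigma$.

The nonlinear solution map of this concatenated temperature is $C^1$ and fixes $y=0$. For $w$ near $w_0$ and small $\ep$, it therefore sends $\ep w$ to a point $y\in\mathcal C_\sigma$ with $c\ep\leq\|y_E\|<\ep'$. By \eqref{cone}, an exit state is reached after at most $\gamma^{-1}\log(1/\ep)+C$ more periods, each of length $1/\Lambda$. Finitely many such neighbourhoods cover $\mathcal W$.
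\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
Choose $S$ so large that $(S+1)/\gamma<2+\alpha$. The control has three stages: a fast cycle adapted to $M$, a fixed cycle, and a control from Theorem \ref{T2}. The second stage makes the cooling needed in the third independent of $M$. We construct the stages in reverse order.

\medskip
\noindent\textbf{Step I:} From the fixed cycle to the target.

Consider the cycle with $\Lambda=\Lambda_0$, and let $y=ze+\nu$ be small. If $e+y$ is collinear, then $\nu=a(1+z)$ for a constant $a=O(\|y\|)$, and hence $\osc\nu\leq C\|y\|^2$. On the other hand, the oscillation is a norm on $E$, so $\osc\nu\geq(c-C\sigma)\|y_E\|$ on $\mathcal C_\sigma$.

Fix $\sigma_0$ and then $\ep_0$ small. By \eqref{cone} and Lemma \ref{WP}(a), the closure $\mathcal K$ of $\mathcal S_{\Lambda_0}(\sigma_0,\ep_0)$ is a compact set of non-collinear states. By Theorem \ref{T2} and continuous dependence, each point of $\mathcal K$ has a neighbourhood that a single temperature steers into $\mathcal T_\delta$ within time one. Finitely many of these temperatures suffice, and they have a common lower bound $-M_1$. The number $M_1$ depends neither on $M$ nor on $w$.

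\medskip
\noindent\textbf{Step II:} From the fast cycle to the fixed cycle.

Let $M\geq\max\{M_1,(S+1)\Lambda_0+r_*^2\}$ and put $\Lambda=(M-r_*^2)/(S+1)$. Both $\Lambda$ and $\Lambda_0$ are admissible. From now on $E$, $\mathcal C_\sigma$, $\ep_\sigma$ and $C_1$ refer to $\Lambda$.

Apply Lemma \ref{grow} to the set $\mathcal S_{\Lambda_0}(\sigma_0,\ep_0)$, with $r_0=r_\Lambda(\cdot,0)$ and with $\mathcal W$ the unit sphere of $E$. This gives $\mathcal O$ and $\ep_1$. Choose $\sigma$ so small that $\{y\in\mathcal C_\sigma:\|y_E\|=1\}\subset\mathcal O$, and then $\ep'\leq\min(\ep_\sigma,\ep_1/C_1)$. Every state of $\mathcal S_\Lambda(\sigma,\ep')$ can now be steered into $\mathcal K$, and then into $\mathcal T_\delta$, with $\theta\geq-M$ and in uniformly bounded time.

\medskip
\noindent\textbf{Step III:} The fast cycle.

Apply Lemma \ref{grow} to $\mathcal S_\Lambda(\sigma,\ep')$, with $r_0=1$ and $\mathcal W=\{w\}$. The stages of Steps I and II take a time that is bounded independently of $\ep$. Therefore
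\[
\limsup_{\ep\to0}\frac{T_M(e+\ep w)}{\log(1/\ep)}\leq\frac1{\gamma\Lambda}=\frac{S+1}{\gamma\,(M-r_*^2)} .
\]
Since $r_*$ does not depend on $M$, the right-hand side is at most $(2+\alpha)/M$ for all large $M$.
\end{proof}

\section{Conclusion and Future Works}

For the model \eqref{LLB} with unconstrained temperature, collinearity is the only obstruction to approximate controllability. When the cooling is limited, the functional $\int(|m|-e\cdot m)$ imposes a speed limit on switching. A periodic heating cycle attains this limit asymptotically, for small tilts and large $M$.

Several questions remain open. We have not found the exact coefficient of $\log(1/\ep)$ for a fixed $M$, nor decided whether switching is possible when $M$ is small. Our temperatures vary on fine scales and obey no prescribed upper bound, so it would be natural to couple \eqref{LLB} to a heat equation with a bounded source. Anisotropy and temperature-dependent damping would also have to be included before a comparison with experiments.

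\end{document}
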